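\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\F}{\mathcal F}
\newcommand{\MPNN}{\mathsf{MPNN}}
\newcommand{\MPNNs}{\mathsf{MPNN}\text{s}}
\newcommand{\WL}{\mathsf{WL}}
\newcommand{\homc}[1]{\mathsf{hom}(#1)}
\newcommand{\aut}{\mathsf{aut}}
\newcommand{\risk}{\mathsf{risk}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ex}{\mathbf e}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\tor}[1]{\|#1\|_{\mathbb T}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Graph Neural Networks with Local Graph Parameters\\ and Subquadratic Memory}
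\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message passing neural networks are often supplied with the homomorphism counts of a set $\F$ of small patterns. Their distinguishing power is then described by $\F$-pattern trees. This description places no limit on networks that run on random graphs, which are easy to tell apart, or on networks with vertex identifiers, which are universal. We prove that pattern trees remain the exact boundary in both settings once memory is taken into account. Our lower bounds allow identifiers, randomness, global attention, arbitrary update functions and any number of rounds. First, give a network the exact counts of all patterns with at most $k$ vertices. Then every pattern is either a pattern tree, and can be counted with $O(\log n)$ bits per vertex, or needs $n^{1-o(1)}$ bits per vertex, even on a random graph. The exponent is optimal. Second, give a network slightly noisy centred counts of any finite set of cycles, cliques or other $2$-connected patterns. With $n^{1/3-\varepsilon}$ bits per vertex, its output on a random graph is asymptotically uncorrelated with the centred count of every pattern that is not a pattern tree. This yields a formula for the least prediction error, and for the amount by which each additional pattern reduces it.
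\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Context.}
Message passing neural networks ($\MPNNs$) store one short vector per vertex. This makes them scalable, but they distinguish no more graphs than the Weisfeiler-Leman ($\WL$) test. \citet{BGRR} studied a cheap remedy: count the homomorphisms from each pattern in a set $\F$ at every vertex, and use these counts as input features. They proved that the resulting $\F$-$\MPNNs$ separate two vertices exactly when the homomorphism count of some \emph{$\F$-pattern tree} does. The attraction of the approach is memory. An $\F$-$\MPNN$ stores $O(n)$ numbers, whereas higher-order networks store $n^2$ or more.

The negative half of this characterisation depends on symmetry, and symmetry is easily lost. On almost all graphs the $\WL$ test already gives each vertex its own colour and identifies the graph \citep{BES}. On all graphs, identifiers or random features make sufficiently large $\MPNNs$ universal \citep{Loukas,Abboud}. In either case patterns add no distinguishing power. Yet two of the benchmarks on which \citet{BGRR} observed gains consist of dense random graphs.

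A basic question is therefore left open. \emph{Given the counts of $\F$, can a better network with modest memory go beyond $\F$-pattern trees, at least on typical graphs?}

\paragraph{Our contributions.}
We answer this question negatively. We measure a network only by its \emph{capacity}, the number of bits that each vertex makes available to the others over all rounds. For an $\MPNN$ or a graph transformer this is at most the product of depth, width and precision. Our lower bounds hold on the random graph $G(n,p)$ with constant $p$.

\begin{enumerate}
\item We determine which homomorphism counts can be computed from exact counts of $\F$, for every hereditary $\F$, such as the set of all patterns with at most $k$ vertices (Theorem~\ref{thm:exact}). Pattern trees need capacity $O(\log n)$, and all other patterns need capacity $n^{1-o(1)}$. Since capacity $n$ suffices for every function, no new pattern becomes countable between nearly linear and nearly quadratic total memory.

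\item We determine which centred counts can be predicted at all from noisy centred counts of $\F$ (Theorem~\ref{thm:predict}). This covers the hereditary sets and all finite sets of $2$-connected patterns. Pattern trees can be approximated with constant capacity. For all other patterns, capacity $n^{1/3-\varepsilon}$ gives vanishing correlation.

\item We solve the pattern selection problem in this setting. For every linear combination of centred counts, the least mean squared error is an explicit function of $\F$, and an anonymous network of constant capacity comes arbitrarily close to it (Corollary~\ref{cor:risk}).
\end{enumerate}

\paragraph{Related Work.}
The homomorphism counts determined by anonymous networks of unbounded capacity are by now well studied \citep{Neuen,Zhang,Jin,Schoenherr}. Subgraph counts were used as features by \citet{Bouritsas}, and the expressive power added by identifiers is investigated by \citet{Soeteman}.

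\citet{Loukas} derived worst-case capacity bounds for $\MPNNs$ from distributed computing. Without features, our networks are the protocols of the broadcast congested clique. In that model \citet{DKO} proved worst-case bounds for subgraph detection, and related triangles to number-on-forehead communication. \citet{CG} and \citet{Garg} proved average-case bounds for \emph{directed} graphs, where each edge is known to one vertex only. The difficulties caused by edges that are known to both endpoints are discussed by \citet{AS}.

Pattern features raise a further difficulty. They are functions of the whole graph that the network could not compute itself, and they have as many bits as the answer. We are not aware of earlier capacity bounds that allow such features.

Centred counts come from the orthogonal decomposition of random graph statistics \citep{Janson}. \citet{JP} showed that iterative algorithms with polynomial updates are governed by the centred counts of trees, and our upper bound for prediction adapts their calculus. Other borrowed ideas are credited where they are used. All proofs are in the appendix.

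\section{Networks of Bounded Capacity}\label{sec:model}

\paragraph{Graphs and patterns.}
Graphs are simple, undirected and unlabelled. The input graph $G$ has vertex set $[n]$ and adjacency matrix $A$. A \emph{pattern} $P$ is a connected graph with a root $r$. It has $|P|$ vertices, edge set $E_P$, and $\aut(P)$ automorphisms that fix the root. We identify isomorphic patterns. The number of homomorphisms from $P$ to $G$ that send $r$ to $v$ is $\homc{P,G^v}$.

\paragraph{Pattern trees.}
The \emph{join} $P\star Q$ glues $P$ and $Q$ at their roots. The \emph{extension} $P^+$ has a new root whose only neighbour is the root of $P$. Thus
\begin{equation}\label{eq:rec}
\begin{aligned}
\homc{P\star Q,G^v}&=\homc{P,G^v}\,\homc{Q,G^v},\\
\homc{P^+,G^v}&=\textstyle\sum_{u}A_{vu}\,\homc{P,G^u}.
\end{aligned}
\end{equation}
The \emph{$\F$-pattern trees} of \citet{BGRR} are the patterns built from the single vertex and the members of $\F$ by joins and extensions.

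Let $t$ be a vertex of $Q$, and take a component of $Q-t$ that does not contain the root. Together with $t$ it induces a pattern with root $t$, which we call a \emph{branch} of $Q$ at $t$. The branch is \emph{cyclic} if $t$ has at least two neighbours in it. A set $\F$ is \emph{closed} if it contains all cyclic branches of its members. Every set of $2$-connected patterns, such as cycles and cliques, is closed.

\begin{proposition}\label{prop:branch}
Let $\F$ be closed. A pattern is an $\F$-pattern tree if and only if all its cyclic branches belong to $\F$.
\end{proposition}

A set $\F$ is \emph{hereditary} if it contains, with every choice of root, each connected graph obtained from a member by identifying vertices and deleting vertices and edges. Loops and parallel edges are dropped. Hereditary sets are closed. Examples are the set $\F_k$ of all patterns with at most $k$ vertices, and the set of all patterns with at most $k$ edges.

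\paragraph{Networks.}
A network receives a \emph{feature vector}, with one real entry for each pair $(P,v)\in\F\times[n]$. Each vertex knows its own identifier, those of its neighbours, the entire feature vector and a shared random string. In round $i$ every vertex publishes $b_i$ bits. These may be any measurable function of what the vertex knows and of all bits published earlier. The published bits form the \emph{transcript}. Finally, each vertex $v$ outputs a real number $f(v)$, computed in the same unrestricted way. The network has \emph{capacity} $b$ if $\sum_i b_i\le b$. It may depend on $n$.

This model contains the $\F$-$\MPNNs$ with finite-precision states, in which a vertex has no identifier, starts from its own features, and sees only the multiset of its neighbours' states. It also contains their extensions by virtual nodes or random features, and transformers whose attention may depend on adjacency.

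Throughout, $p\in(0,1)$ and all patterns are fixed, $G$ is drawn from $G(n,p)$, and $n\to\infty$. Asymptotic estimates are uniform over all networks of the stated capacity.

\section{Counting Power}\label{sec:exact}

In this section the features are the exact numbers $\homc{P,G^v}$ for $P\in\F$.

\begin{theorem}\label{thm:exact}
Let $\F$ be a finite hereditary set and let $Q$ be a pattern.
\begin{itemize}
\item[(a)] If $Q$ is an $\F$-pattern tree, then an $\F$-$\MPNN$ of capacity $O(\log n)$ outputs $\homc{Q,G^v}$ at every vertex of every $n$-vertex graph.
\item[(b)] Otherwise there is $c>0$ with the following property. For every $\varepsilon>0$ and all large $n$, every network of capacity $n^{1-\varepsilon}$ has $f(v)\ne\homc{Q,G^v}$ for at least $cn$ vertices of $G(n,p)$ in expectation.
\end{itemize}
\end{theorem}

The exponent cannot be improved, because with capacity $n$ each vertex can publish its neighbourhood. Some assumption on $\F$ is also needed: the count of $K_3\star K_3$ determines that of $K_3$, which is not a $\{K_3\star K_3\}$-pattern tree.

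For $\F_k$, a pattern is hard exactly when it has a cyclic branch with more than $k$ vertices. One example is the cycle $C_{k+1}$, which a second-order network counts by multiplying matrices. \citet{BGRR} showed that no finite $\F$ lets anonymous message passing match second-order networks. By Theorem~\ref{thm:exact}, this remains true for any network in our model with $n^{2-\varepsilon}$ bits of memory in total.

A subtler example is the \emph{paw}, a triangle with a pendant edge. Rooted at its leaf, or at the neighbour of the leaf, it is an $\F_3$-pattern tree. Rooted at another corner it needs capacity $n^{1-o(1)}$, although all degrees and all triangle counts are public.

The proof hides the edges along a cycle of $Q$ and uses the discrepancy method of \citet{BNS}. To neutralise the features, we run the network on a grid of correlated graphs. The features of the whole grid have a much shorter description than the answers, so we can afford to guess them.

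\section{Predictive Power}\label{sec:predict}

A learning task seldom needs an exact count. We next ask whether a network can estimate the contribution of a pattern even roughly. On $G(n,p)$, the fluctuations of a raw count are dominated by the degree of the vertex, so we first isolate the part that is specific to the pattern. Put $Y_{uv}=(A_{uv}-p)/\sqrt{p(1-p)}$ for $u\neq v$, and $Y_{vv}=0$. The \emph{centred count} of $Q$ at $v$ is
\[
Z_Q(v)=n^{-(|Q|-1)/2}\sum_{\varphi}\ \prod_{qq'\in E_Q}Y_{\varphi(q)\varphi(q')},
\]
where $\varphi$ ranges over the injective maps into $[n]$ with $\varphi(r)=v$. For random functions on $[n]$ we write $\langle f,g\rangle=\E\frac1n\sum_v f(v)g(v)$ and $\|f\|^2=\langle f,f\rangle$. Centred counts of different patterns are orthogonal, and $\|Z_Q\|^2\to\aut(Q)$.

From now on the features are
\[
Z_P(v)+\eta\,\xi_{P,v}\qquad(P\in\F,\ v\in[n]),
\]
where the $\xi_{P,v}$ are independent standard Gaussians. The noise level $\eta>0$ is fixed but may be arbitrarily small. An $\F$-$\MPNN$ \emph{with global sums} may also use, in each round, the sum of the states of all vertices.

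\begin{theorem}\label{thm:predict}
Let $\F$ be a finite closed set and let $Q$ be a pattern.
\begin{itemize}
\item[(a)] If $Q$ is an $\F$-pattern tree, then for every $\delta>0$ and all small enough $\eta$, an $\F$-$\MPNN$ with global sums and constant capacity achieves $\|f-Z_Q\|\le\delta+o(1)$.
\item[(b)] Otherwise, for all $\eta,\varepsilon>0$, every network of capacity $n^{1/3-\varepsilon}$ with $\|f\|\le 1$ has $\langle f,Z_Q\rangle=o(1)$.
\end{itemize}
\end{theorem}

For instance, the triangle features of all $n$ vertices do not help to predict the centred $4$-cycle count of a vertex.

The proof of (b) selects a sparse random set of edges, on which the features are almost linear. It then reveals, for many vertices, a short list of neighbourhoods that would have produced the same messages. This step is related to the duplication of inputs in \citet{BNS}. Given the lists, the edges at the target vertex are exactly independent of another block of edges, and both remain nearly random. We finish with an anti-concentration argument of the kind introduced for the Gap-Hamming problem by \citet{CR}.

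\section{When Do Patterns Reduce the Error?}\label{sec:select}

\citet{BGRR} asked when a new pattern is worth adding to $\F$. Theorem~\ref{thm:predict} gives a quantitative answer on random graphs. For a finite linear combination $y=\sum_Q c_QZ_Q$, define
\[
\risk_\F(y)=\sum_{Q\text{ not an $\F$-pattern tree}}c_Q^2\,\aut(Q).
\]

\begin{corollary}\label{cor:risk}
Let $\F$ be finite and closed. For all $\eta,\varepsilon>0$, every network of capacity $n^{1/3-\varepsilon}$ has $\|f-y\|^2\ge\risk_\F(y)-o(1)$. For every $\delta>0$ and all small enough $\eta$, an $\F$-$\MPNN$ with global sums and constant capacity has $\|f-y\|^2\le\risk_\F(y)+\delta+o(1)$.
\end{corollary}

Identifiers and attention therefore do not lower the error in this range, but patterns do. By Proposition~\ref{prop:branch}, adding a $2$-connected pattern $P$ removes exactly the terms of those $Q$ whose only cyclic branch outside $\F$ is $P$, possibly occurring several times.

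In particular, patterns can be complementary. For $y=Z_{K_3\star C_4}$, neither $K_3$ nor $C_4$ helps on its own, while together they bring the risk to zero. Testing candidates one at a time, as in the experiments of \citet{BGRR}, can thus miss the best set.

Classification behaves in the same way.

\begin{corollary}\label{cor:sign}
Let $\F$ be finite and closed, let $P\notin\F$ be $2$-connected, and label each vertex $v$ by the sign of $Z_P(v)$. For all $\eta,\varepsilon>0$, every network of capacity $n^{1/3-\varepsilon}$ with outputs $\pm1$ has expected accuracy $1/2+o(1)$.
\end{corollary}

\section{Conclusion}
Pattern trees describe what networks with local graph parameters can do with limited memory, whether or not the input is symmetric or the vertices are anonymous. For exact counting we obtained the optimal exponent. For prediction, we do not know whether $1/3$ can be raised to $1$, or whether the noise in the features can be removed. Our results concern vertex-level targets on dense random graphs, and it would be interesting to extend them to graph-level targets and to sparse graphs.

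\appendix
\section*{Appendix}

\section{Proofs of Section~\ref{sec:model}}

\subsection{Proof of Proposition~\ref{prop:branch}}
The cyclic branches of $P\star Q$ are those of $P$ and $Q$, and the cyclic branches of $P^+$ are those of $P$. Since $\F$ is closed, all cyclic branches of an $\F$-pattern tree lie in $\F$.

For the converse we use induction on $|Q|$. If $|Q|>1$, then $Q$ is the join of its branches at the root. The cyclic ones lie in $\F$. Each of the others is $P^+$ for a smaller pattern $P$, whose cyclic branches are cyclic branches of $Q$. \qed

\subsection{Placements}
Both lower bounds use the following notions. Given a pattern $Q$, fix disjoint \emph{parts} $V_q\subseteq[n]$ of size $N=\lfloor n/|Q|\rfloor$, one for each vertex $q$. The \emph{block} of an edge $qq'$ is the set of pairs between $V_q$ and $V_{q'}$. A \emph{placement} of a subgraph of $Q$ maps each of its vertices $q$ into $V_q$.

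Consider four placements $\varphi_1,\dots,\varphi_4$. A vertex or edge is \emph{paired} if its four images split into two pairs of equal images. It is \emph{merged} if all four images are equal. A vertex has \emph{type} $12|34$ if $\varphi_1,\varphi_2$ agree on it and so do $\varphi_3,\varphi_4$. Type $13|24$ is defined likewise.

If each edge contributes a centred variable indexed by its image, and distinct variables are independent, then the product over the four placements has mean zero unless all these edges are paired. The endpoints of a paired edge are paired. A paired vertex has $O(N^2)$ possible quadruples of images, and a merged vertex has $N$.

\begin{lemma}\label{lem:merge}
A path of paired edges, possibly of length zero, from a vertex of type $12|34$ to a vertex of type $13|24$ contains a merged vertex.
\end{lemma}
\begin{proof}
Otherwise each vertex on the path can be split into equal pairs in exactly one way. A splitting for an edge is a splitting for both endpoints. So all vertices have the same splitting, which contradicts the types of the two ends.
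\end{proof}

\section{Proofs of Section~\ref{sec:exact}}

Part (a) of Theorem~\ref{thm:exact} follows from~\eqref{eq:rec}, as a vertex publishes a bounded number of integers of size at most $n^{|Q|}$. We prove (b), and may assume $\varepsilon<1$.

By Proposition~\ref{prop:branch}, $Q$ has a cyclic branch $R\notin\F$ at some vertex $t$. Let $C$ be a cycle in $R$ through $t$, let $g\ge3$ be its length, and put $E'=E_R\setminus E_C$. Fix parts for $Q$. The letter $\tau$ will denote a placement of $C$. By averaging we may fix the random string of the network. We may also assume that its outputs are integers in $[0,n^{|Q|}]$, and that it is defined on every feature vector.

\subsection{A grid of graphs}
Let $L$ be a large constant, chosen at the end, and let $M=L^{|E'|}$. For each $e\in E'$, sample $L$ pairs of independent copies of the block of $e$. For every other edge of $Q$, sample one pair of copies. Sample all remaining vertex pairs once.

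An index $\ell\in[L]^{E'}$ selects one pair of copies for each edge, and $\mathbf s\in\{0,1\}^{E_Q}$ selects one copy from each pair. This defines graphs $G_{\ell,\mathbf s}$, each distributed as $G(n,p)$. Let $D_e^\ell$ be copy $0$ minus copy $1$ in the selected pair. For $v\in V_r$ put
\[
X(v,\ell)=\sum_{\varphi}\prod_{e\in E_Q}D^\ell_e(\varphi(e)),
\]
summing over the placements of $Q$ with $\varphi(r)=v$. We claim that
\begin{equation}\label{eq:diff}
\sum_{\mathbf s}(-1)^{|\mathbf s|}\,\homc{Q,G_{\ell,\mathbf s}^v}=\aut(Q)\,X(v,\ell).
\end{equation}
Indeed, a map from $Q$ to $[n]$ contributes to the left side only if it sends an edge into every block. There are as many blocks as edges. So the map, followed by the projection of parts to vertices, is an endomorphism of $Q$ that permutes the edges. It is therefore an automorphism, and it fixes $r$. Each such automorphism contributes $X(v,\ell)$.

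For $e\in E_C$ the matrix $D_e=D_e^\ell$ does not depend on $\ell$. Hence
\begin{equation}\label{eq:W}
X(v,\ell)=\sum_\tau W(\tau;v,\ell)\prod_{e\in E_C}D_e(\tau(e)),
\end{equation}
where $W$ is an integer matrix with $N^g$ rows and $NM$ columns. It depends only on the \emph{outer data}, by which we mean everything sampled outside the blocks of $C$.

\subsection{Rank and discrepancy}

\begin{lemma}\label{lem:rank}
There is $\kappa>0$, depending only on $Q$ and $p$, such that for large $n$ the following holds with probability at least $\kappa$. After deleting any $\kappa$-fraction of the rows and any $\kappa$-fraction of the columns, $W$ has rank at least $\kappa NM$.
\end{lemma}
\begin{proof}
Write $q=|Q|$. No implied constant in this proof depends on $L$. By orthogonality of monomials, $\E\fro W^2=\Theta(MN^q)$.

Expand $\E\tr(W^\top W)^2$ over four placements. Here $\varphi_1,\varphi_2$ share a row and so do $\varphi_3,\varphi_4$. Moreover, $\varphi_1,\varphi_3$ share a column $(v,\ell)$, and $\varphi_2,\varphi_4$ share a column $(v',\ell')$. The vertices of $C$ thus have type $12|34$, and $r$ has type $13|24$. In a non-zero term all edges outside $C$ are paired, so all vertices are paired. Lemma~\ref{lem:merge}, applied to a path between $t$ and $r$, gives a merged vertex outside $R-t$.

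Suppose that $\ell_e\ne\ell'_e$ for some $e\in E'$. Then $D_e^\ell$ and $D_e^{\ell'}$ are independent, so in a non-zero term both ends of $e$ have type $13|24$. One end lies in $R-t$. A shortest path in $R-t$ from this end to $C-t$ uses no edge of $C$, so it contains a second merged vertex. For $N\ge M$ we obtain
\[
\E\tr(W^\top W)^2=O(MN^{2q-1}+M^2N^{2q-2})=O(MN^{2q-1}).
\]
For the rows $W_\tau$ we similarly have $\E\sum_\tau|W_\tau|^4=O(M^2N^{2q-g})$, since all vertices are paired and those of $C$ are merged.

Now $\E\fro W^4\le NM\,\E\tr(W^\top W)^2=O(M^2N^{2q})$. By the Paley--Zygmund and Markov inequalities there are constants $c_1,c_2>0$ such that, with probability bounded away from zero,
\[
\fro W^2\ge c_1MN^q,\qquad \tr(W^\top W)^2\le c_2MN^{2q-1},\qquad \sum_\tau|W_\tau|^4\le c_2M^2N^{2q-g}.
\]
The fourth powers of the column norms sum to at most $\tr(W^\top W)^2$. By Cauchy--Schwarz, the deletions therefore reduce $\fro W^2$ by at most $2\sqrt{\kappa c_2}\,MN^q$. They do not increase $\tr(W^\top W)^2$. For small $\kappa$ the remaining matrix $W'$ has rank at least
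\[
\frac{\fro{W'}^4}{\tr(W'^\top W')^2}\ge \frac{c_1^2}{4c_2}\,NM\ge\kappa NM.\qedhere
\]
\end{proof}

Write $\ex(x)=\exp(2\pi i x)$, and let $\tor x$ be the distance from $x$ to the nearest integer. The next lemma combines the method of \citet{BNS} with a Ruzsa--Szemer\'edi packing. Such packings were used for triangle detection by \citet{DKO}.

\begin{lemma}\label{lem:disc}
For $e\in E_C$, let $u_e$ be a function of the copies of the blocks of $C$ that does not depend on those of $e$, with $|u_e|\le1$. For all real numbers $a_\tau$,
\[
\Bigl|\E\Bigl[\ex\Bigl(\sum_\tau a_\tau\prod_{e\in E_C}D_e(\tau(e))\Bigr)\prod_{e\in E_C} u_e\Bigr]\Bigr|
\le\exp\Bigl(-n^{2-o(1)}\,N^{-g}\sum_\tau\tor{a_\tau}^2\Bigr).
\]
\end{lemma}
\begin{proof}
Behrend's construction gives a set $B$ of $N^{1-o(1)}$ positive integers, all at most $N/(2g)$, in which $s_1+\dots+s_{g-1}=(g-1)s_0$ has only constant solutions \citep{Alon}. Identify each part along $C$ with $[N]$. Let $\mathcal T$ consist of the placements $(j,j+s,\dots,j+(g-1)s)$ with $1\le j\le N/2$ and $s\in B$.

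These $n^{2-o(1)}$ cycles are edge-disjoint. By the choice of $B$, a placement all of whose edges occur in $\mathcal T$ belongs to $\mathcal T$. By averaging over the identifications, we may assume that the mean of $\tor{a_\tau}^2$ over $\mathcal T$ is at least its overall mean.

Condition on all vertex pairs that do not occur in $\mathcal T$. Each term with $\tau\notin\mathcal T$ now ignores some block, and can be absorbed into one of the $u_e$. Apply Cauchy--Schwarz once for each block. Each application duplicates that block and eliminates its function $u_e$. This bounds the $2^g$-th power of the absolute value of the conditional expectation by
\[
\E\,\ex\Bigl(\sum_{\tau\in\mathcal T}a_\tau\prod_{e\in E_C}(D_e-D'_e)(\tau(e))\Bigr)=\prod_{\tau\in\mathcal T}\E\,\ex(a_\tau\Xi).
\]
Here $D'_e$ is an independent copy of $D_e$, and $\Xi$ is a product of $g$ independent entries of such differences. It takes each of the values $0$ and $1$ with positive probability. Hence $|\E\,\ex(a\Xi)|\le\exp(-\Omega(\tor a^2))$, and the lemma follows.
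\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}(b)}
Fix outer data for which the conclusion of Lemma~\ref{lem:rank} holds. Run the network on all graphs $G_{\ell,\mathbf s}$. Substituting its outputs in~\eqref{eq:diff} and rounding gives integer guesses $\hat X(v,\ell)$. We show that, with probability $1-o(1)$, more than a $\kappa$-fraction of the guesses are wrong.

\paragraph{Compressing the features.}
No map from a pattern $P\in\F$ to $[n]$ sends an edge into every block of $R$. Otherwise $R$ would arise from $P$ by identifications and deletions, and would lie in $\F$. Sort the maps by the first block of $R$ that they miss. This gives
\[
\homc{P,G^v}=\sum_{e\in E_R}h_{P,v,e}(G),
\]
where $h_{P,v,e}$ is an integer in $[0,n^{|P|}]$ that does not depend on the block of $e$.

Call the list of all values $h_{P,v,e}(G_{\ell,\mathbf s})$ with $e\in E'$ the \emph{advice}. Such a value does not depend on $\ell_e$. So the advice takes at most $n^{c_3NM/L}$ values, where $c_3$ depends only on $\F$ and $Q$.

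\paragraph{A protocol.}
Fix a candidate value of the advice. Introduce one party for each $e\in E_C$, who sees everything except the copies of the block of $e$. Party $e$ announces all values $h_{P,v,e}(G_{\ell,\mathbf s})$. Together with the candidate, these define a feature vector for each graph of the grid.

The parties now run the network on all these graphs and announce its outputs. They can do so because each vertex meets at most two of the $g\ge3$ blocks of $C$, so some party sees its whole neighbourhood. In total they send $O(n^{2-\varepsilon})$ bits. The indicator of each sequence of messages is a product $\prod_e u_e$ as in Lemma~\ref{lem:disc}. If the candidate is the true advice, the protocol produces the guesses of the network.

\paragraph{The chance of many correct guesses.}
Fix a set $I$ of at least $(1-\kappa)NM$ columns. Let $\lambda$ be uniform in $[0,1)^I$ and zero outside $I$. The probability that the protocol's guesses are correct on all of $I$ is
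\[
\E_\lambda\,\E\,\ex\bigl(\lambda\cdot(X-\hat X)\bigr).
\]
Put $\delta=n^{-\varepsilon/3}$. Call $\lambda$ \emph{degenerate} if $\tor{W_\tau\cdot\lambda}>\delta$ for less than a $\kappa/2$-fraction of the rows $\tau$. For other $\lambda$, apply~\eqref{eq:W} and Lemma~\ref{lem:disc} to each sequence of messages. The inner expectation then has absolute value at most
\[
2^{O(n^{2-\varepsilon})}\exp\bigl(-\delta^2n^{2-o(1)}\bigr)=\exp\bigl(-n^{2-2\varepsilon/3-o(1)}\bigr).
\]

Next we bound the probability that $\lambda$ is degenerate. Restrict the rows of $W$ to $I$. Pick $\rho=\lceil\kappa NM\rceil$ rows in turn, each uniformly among those outside the span of the earlier picks. By Lemma~\ref{lem:rank}, at least a $\kappa$-fraction of the rows is available at each step. So for a degenerate $\lambda$, all picks satisfy $\tor{W_\tau\cdot\lambda}\le\delta$ with probability at least $2^{-\rho}$.

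On the other hand, the picks are linearly independent integer vectors, chosen independently of $\lambda$. Their inner products with $\lambda$ are therefore independent and uniform modulo $1$. It follows that $\lambda$ is degenerate with probability at most $2^\rho(2\delta)^\rho$.

Take a union bound over the candidates and the sets $I$. The probability that at most a $\kappa$-fraction of the network's guesses are wrong is at most
\[
n^{c_3NM/L}\,2^{NM}\Bigl((4n^{-\varepsilon/3})^{\kappa NM}+\exp\bigl(-n^{2-2\varepsilon/3-o(1)}\bigr)\Bigr).
\]
This is $o(1)$ if we choose $L>6c_3/(\varepsilon\kappa)$.

Averaging over the outer data, the expected fraction of wrong guesses is at least $\kappa^2-o(1)$. By~\eqref{eq:diff}, a wrong guess requires one of $2^{|E_Q|}$ outputs to be wrong. Each $G_{\ell,\mathbf s}$ is distributed as $G(n,p)$, so the network errs on at least $2^{-|E_Q|}(\kappa^2-o(1))N$ vertices in expectation. \qed

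\section{Proofs of Section~\ref{sec:predict}}

\subsection{Standard facts}
Logarithms are natural, $\KL$ is relative entropy, and $I(\cdot\,;\cdot)$ is mutual information. We use the chain rules for these quantities, and the following facts.
\begin{itemize}
\item[(F1)] A polynomial of bounded degree in the $Y_{uv}$ has $L^4$-norm at most a constant times its $L^2$-norm \citep[Chapter~10]{OD}. By Minkowski's inequality, the same holds for the Euclidean length of a vector of such polynomials.
\item[(F2)] If $\mu$ is a product measure on $k$ coordinates, then any $\nu$ can be coupled with $\mu$ so that at most $\sqrt{k\,\KL(\nu\|\mu)/2}$ coordinates differ in expectation \citep{Marton}. Also, the squared total variation distances between the $k$ marginals sum to at most $\KL(\nu\|\mu)/2$, by the chain rule and Pinsker's inequality.
\item[(F3)] $\E_\nu X\le\KL(\nu\|\mu)+\log\E_\mu e^X$. In particular, if $\KL(\nu\|\mu)=O(1)$, then events of $\mu$-probability $o(1)$ have $\nu$-probability $o(1)$.
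\item[(F4)] For a random vector $X\in\mathbb R^k$ and an independent standard Gaussian vector $\xi$, we have $I(X;X+\xi)\le\frac k2\log(1+\E|X|^2/k)$.
\item[(F5)] $\op Y=O(\sqrt n)$ with probability $1-O(e^{-n})$ \citep[Section~4.4]{Vershynin}.
\end{itemize}

\subsection{Calculating with centred counts}
Consider a fixed loopless multigraph, some of whose vertices are pinned to distinct elements of $[n]$. The other vertices are \emph{free}. A free vertex is \emph{idle} if it lies on no edge of multiplicity one. For an injective map $\varphi$ into $[n]$ that respects the pins, let $Y^\varphi$ be the product of $Y$ over the images of the edges, with multiplicity.

\begin{lemma}\label{lem:moment}
Suppose that there are $q$ free vertices, of which $i$ are idle. For deterministic $|c_\varphi|\le1$ and fixed $k$, the $L^{2k}$-norm of $\sum_\varphi c_\varphi Y^\varphi$ is $O(n^{(q+i)/2})$.
\end{lemma}
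\begin{proof}
Expand the $2k$-th moment over $2k$ maps. In a non-zero term, the image of each free vertex that is not idle is also used by another map. So the free vertices have at most $2ki+k(q-i)=k(q+i)$ distinct images.
\end{proof}

In particular, all moments of $Z_Q(v)$ are bounded.

\begin{lemma}\label{lem:overlap}
Let $R$ and $P$ be graphs with a common vertex $v$, where $R-v$ is connected. Let $O\neq\emptyset$ be the set of their other common vertices. If every edge of $R\cup P$ that meets $O$ lies in both graphs, then $O$ is the vertex set of $R-v$, and of a component of $P-v$.
\end{lemma}
\begin{proof}
The set $O$ is closed under adjacency in both $R-v$ and $P-v$, and it induces the same graph in both.
\end{proof}

\begin{lemma}\label{lem:calc}
The following hold up to errors that are $o(1)$ in every fixed $L^{2k}$-norm.
\begin{itemize}
\item[(i)] Let $R-r$ be non-empty and connected, and let $P$ have $j$ branches at its root that are isomorphic to $R$. Then $Z_RZ_P=Z_{R\star P}+j\,\aut(R)\,Z_{P'}$, where $P'$ is $P$ with one of these branches removed.
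\item[(ii)] $n^{-1/2}YZ_P=Z_{P^+}+Z_T$ if $P=T^+$, and $n^{-1/2}YZ_P=Z_{P^+}$ if $P$ is not an extension.
\end{itemize}
\end{lemma}
\begin{proof}
We use $Y_{uv}^2=1+\gamma Y_{uv}$, where $\gamma$ depends only on $p$.

For (i), group the pairs of maps according to which non-root vertices they identify. If there are $a$ identifications, then $i\le a$ vertices are idle, and the group has norm $O(n^{-(a-i)/2})$ by Lemma~\ref{lem:moment}. The group with $a=0$ is $Z_{R\star P}$. By Lemma~\ref{lem:overlap}, a group with $i=a>0$ identifies $R$ with a branch of $P$ at the root. There are $j\,\aut(R)$ such groups. In each, expand the squares. Terms that retain a factor $\gamma Y_{uv}$ have fewer idle vertices and are negligible. The remaining term is $(1+O(1/n))Z_{P'}$.

For (ii), expand $n^{-1/2}\sum_uY_{vu}Z_P(u)$. The maps that avoid $v$ give $Z_{P^+}(v)$. The others have $|P|-1$ free vertices and normalisation $n^{-|P|/2}$, so they are negligible unless a vertex is idle. This happens only if $P=T^+$ and the root of $T$ is mapped to $v$. Expanding $Y_{vu}^2$ as before then gives $Z_T(v)$.
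\end{proof}

\subsection{Proof of Theorem~\ref{thm:predict}(a)}
Call a vertex function with bounded moments \emph{approximable} if it satisfies the conclusion of (a). The constant $1$ and the functions $Z_P$ with $P\in\F$ are approximable. So are linear combinations of approximable functions.

Because moments are bounded, clipping at a large constant changes such functions, and their products, arbitrarily little in norm. Clipped multiplication is Lipschitz, so products of approximable functions are approximable. By clipping and rounding, we may also assume that each approximation $f$ takes a bounded number of values.

If $f$ is published, then
\[
(Yf)(v)=\frac{\sum_uA_{vu}f(u)-p\sum_{u\ne v}f(u)}{\sqrt{p(1-p)}}
\]
is obtained from a neighbour sum and a global sum. By (F5),
\[
\|n^{-1/2}Y(f-Z_P)\|=O(\|f-Z_P\|)+o(1).
\]
The exceptional event contributes $o(1)$ because all quantities are polynomially bounded.

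Now use induction on $|Q|$. If $|Q|>1$, then $Q$ is a cyclic branch of itself, an extension, or a join of one of its branches with a smaller pattern. In the first case $Q\in\F$. In the other cases, Lemma~\ref{lem:calc} expresses $Z_Q$ by the operations above in terms of smaller patterns. These are $\F$-pattern trees by Proposition~\ref{prop:branch}. \qed

\subsection{Proof of Theorem~\ref{thm:predict}(b)}\label{app:main}
Assume $\varepsilon<1/3$, and let $R\notin\F$ be a cyclic branch of $Q$ at $t$. Implied constants may depend on $\eta$.

The conditional expectation of $Z_Q(v)$, given everything that $v$ sees, has bounded fourth moment. So it is small in $L^2$ if it is small in $L^1$, and its $L^1$-norm is the correlation of $Z_Q(v)$ with its sign. It therefore suffices to treat outputs $f(v)=\pm1$. We fix the random string and let the vertices publish their outputs. The capacity is now at most $b=n^{1/3-\varepsilon}+1$.

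\paragraph{Moving the root to $t$.}
Fix parts for $Q$, and let $\bar Z_Q$ and $\bar Z_R$ be the centred counts restricted to placements. If the parts are chosen uniformly at random, then $Z_Q(v)$ is a bounded multiple of the average of $\mathbf 1[v\in V_r]\bar Z_Q(v)$. So it suffices to show that $\E\sum_{v\in V_r}f(v)\bar Z_Q(v)=o(n)$, uniformly in the parts.

We have $\bar Z_Q=B\bar Z_R$, where the $V_r\times V_t$ matrix $B$ is the normalised sum over placements of $Q-(R-t)$. It does not depend on the blocks of $R$. Lemma~\ref{lem:merge}, applied to a path from $r$ to $t$, gives $\E\tr(B^\top B)^2=O(n)$.

Write $B=B_0+B_1$, where $B_1$ carries the singular values larger than a constant $T$. Then $\E\fro{B_1}^2=O(n/T^2)$. The entries of $\bar Z_R$ are orthogonal, have variance at most $1$, and are independent of $B$. Hence $B_1$ contributes $O(n/T)$.

Let $\mathcal V$ consist of the features, the transcript and all pairs outside the blocks of $R$. The vector $B_0^\top f$ is determined by $\mathcal V$ and has length at most $T\sqrt n$. As $T$ is arbitrary, it remains to show that $\E[\bar Z_R(v)\mid\mathcal V]$ is $o(1)$ in $L^2$, for a uniform $v\in V_t$. Again $L^1$ suffices. Write $Z=\bar Z_R(v)$, and let $g_v$ be the sign of this conditional expectation. Our goal is
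\begin{equation}\label{eq:goal}
\E[g_vZ]=o(1).
\end{equation}

\paragraph{Hidden pairs.}
Let $t_1,t_2$ be distinct neighbours of $t$ in $R$. Let $t_3$ follow $t_1$ on a shortest path from $t_1$ to $t_2$ in $R-t$; possibly $t_3=t_2$. Write $V_i=V_{t_i}$. Put
\[
s=\lceil n^{1/3-\varepsilon/2}\rceil,\qquad m=\lceil n^{1/3}\rceil,
\]
so that $b=o(s)$, $s=o(m)$ and $msb=o(n)$.

Split $V_1\cup V_2$ into $m$ groups of size $O(n/m)$. Assign to the groups uniformly random disjoint $s$-subsets of $V_t\setminus\{v\}$, whose members we call \emph{helpers}. Let $J_h$ be the set assigned to the group of $h$. Fix a small constant $\theta>0$, and put each vertex of $V_1\cup V_2$ into a set $H$ independently with probability $\theta$.

The \emph{design} consists of $v$, the helper sets and $H$. It is independent of the graph and the features. The \emph{hidden pairs} are the pairs $hj$ with $h\in H$ and $j\in J_h\cup\{v\}$. Let $Z^H$ be the part of $Z$ in which $t_1$ and $t_2$ are placed in $H$. Averaging over $H$ alone gives $\E_HZ^H=\theta^2Z$.

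\paragraph{Linearising the features.}
Let $\Phi=(Z_P(u))_{P,u}$ be the noiseless feature vector, and write
\[
\Phi=\Phi^\lin+\Delta+\Delta'.
\]
Here $\Phi^\lin$ collects the monomials with at most one hidden pair, $\Delta$ those with at least two hidden pairs at $v$, and $\Delta'$ the rest.

By orthogonality, the monomials that contain a given set of pairs spanning $j$ vertices contribute $O(n^{1-j})$ to $\E|\Phi|^2$. A monomial of $\Delta'$ has two hidden pairs that share a helper, share a vertex of $H$, or are disjoint. Therefore, given the design,
\begin{equation}\label{eq:delta}
\E|\Delta|^2=O\Bigl(\frac{|H|^2}{n^2}\Bigr),\qquad
\E|\Delta'|^2=O\Bigl(\frac{ms(n/m)^2}{n^2}+\frac{ns^2}{n^2}+\frac{(ns)^2}{n^3}\Bigr)=o(1).
\end{equation}

Let $\Gamma(y)$ be the mean, over a standard Gaussian vector $\xi$, of the value of $g_v$ when the network runs on $G$ with features $y+\eta\xi$. The function $\Gamma$ depends on $G$ and $v$, but not on $H$. It is the Gaussian smoothing of a function bounded by $1$. So its gradient has length at most $1/\eta$, and its Hessian has operator norm at most $2/\eta^2$. The next lemma is proved in Appendix~\ref{app:core}.

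\begin{lemma}\label{lem:core}
For every fixed $\theta$, we have $\E[Z^H\,\Gamma(\Phi^\lin)]=o(1)$.
\end{lemma}

By Taylor expansion at $\Phi$,
\begin{align*}
\theta^2\,\E[g_vZ]&=\E[Z^H\Gamma(\Phi)]\\
&=\E[Z^H\Gamma(\Phi^\lin)]+\E\bigl[\nabla\Gamma(\Phi)\cdot\E_H[Z^H\Delta]\bigr]+O\bigl(\E\bigl[|Z^H|(|\Delta|^2+|\Delta'|)\bigr]\bigr).
\end{align*}
Given the design, $Z^H$ has $L^2$-norm at most $|H|/n$. So the last term is $O(\theta^3)+o(1)$, by~\eqref{eq:delta} and (F1). For the middle term write
\[
\E_H[Z^H\Delta]=\theta^2Z\,\E_H\Delta+\operatorname{Cov}_H(Z^H,\Delta).
\]
The first summand has expected length $O(\theta^3)+o(1)$, by~\eqref{eq:delta}. We claim that the second has expected length $o(1)$. Then $|\E[g_vZ]|\le O(\theta)+o(1)$ for every fixed $\theta$, which proves~\eqref{eq:goal}.

\paragraph{The covariance.}
This is where we use $R\notin\F$. Fix $v$. Coordinate $(P,u)$ of the covariance is a sum over pairs consisting of a copy of $R$ rooted at $v$ and a copy of $P$ rooted at $u$ that contains $v$. Apart from the normalisation $n^{-(|R|+|P|-2)/2}$, the coefficients are deterministic and at most $1$ in absolute value. They vanish unless the copies share $a\ge1$ vertices besides $v$.

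Group the pairs by the way they overlap, and pin $v$ and $u$. There are
\[
|R|+|P|-2-a-\mathbf 1[u\ne v]
\]
free vertices, and only shared vertices can be idle. Suppose that all $a$ shared vertices were free and idle. By Lemma~\ref{lem:overlap}, $R$ would then be a branch of $P$, and would lie in the closed set $\F$. So at most $a-1$ vertices are idle.

By Lemma~\ref{lem:moment}, the coordinate has $L^2$-norm $O(n^{-1/2})$ if $u=v$, and $O(n^{-1})$ otherwise. The expected squared length of the covariance is thus $O(1/n)$, as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:core}}\label{app:core}
Let $x$ be the vector of $Y$-values on the hidden pairs, and let $x_h$ consist of its $s+1$ entries at $h\in H$. Let $w$ be the vector of $Y$-values on the block of $t_1t_3$. Let $\omega$ consist of the design and all other pairs. We regard $\omega$ as public. Put
\[
\alpha=(Y_{vh}Y_{vh'})_{h\in H\cap V_1,\ h'\in H\cap V_2}.
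\]
Given $\omega$, the vectors $\alpha$ and $w$ are independent and centred, and have identity covariance. Moreover $Z^H=\alpha^\top Kw$, where the matrix $K$ is determined by $\omega$ and satisfies
\begin{equation}\label{eq:K}
\E\fro K^2\le1,\qquad \E\tr(K^\top K)^2=O(n^{-2}).
\end{equation}
The first bound holds because $\E\fro K^2=\E(Z^H)^2$. For the second, expand over four placements of $R$ with root $v$. The vertex $t_1$ is merged, since it indexes both rows and columns. The vertex $t_2$ has type $12|34$, and $t_3$ has type $13|24$. In a non-zero term all edges except $tt_1$, $tt_2$ and $t_1t_3$ are paired, and hence so are all vertices. Lemma~\ref{lem:merge} gives a second merged vertex on the path from $t_2$ to $t_3$. This leaves $O(n^{2(|R|-1)-2})$ terms, each of size $O(n^{-2(|R|-1)})$.

\paragraph{Step 1: producing the features by communication.}
Let Alice know $x$ and let Bob know $w$. Write $\Phi^\lin=\Phi^0+Dx$, where Bob knows $\Phi^0$ and the matrix $D$. The count used for~\eqref{eq:delta} gives $\E\fro D^2=O(s)$. If $\fro D^2>n^{1/3}$, which has probability $o(1)$, Bob replaces $D$ by $0$.

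Put $\lambda=n^{-1/3}$. At most $\rho=\lceil4n^{2/3}/\eta^2\rceil$ singular values of $D$ exceed $\eta\sqrt\lambda/2$. Let the rows of $U$ be the corresponding right singular vectors, padded with zeros to $\rho$ rows. Then $D'=D(I-U^\top U)$ satisfies $\op{D'}\le\eta\sqrt\lambda/2$. The players proceed as follows.
\begin{enumerate}
\item Bob sends $U$, rounded to precision $n^{-10}$. This takes $O(\rho ns\log n)=o(n^2)$ bits.
\item Alice sends a vector $\hat u$ with $|\hat u-Ux|\le n^{-5}$, using $O(\rho\log n)=o(n)$ bits. She also sends the real vector $z=\sqrt\lambda\,x+\xi'$, where $\xi'$ is standard Gaussian.
\item Bob publishes $\Phi^0+DU^\top\hat u+D'z/\sqrt\lambda+\zeta$. Here $\zeta$ is a fresh centred Gaussian vector with covariance $\eta^2I-D'D'^\top/\lambda\succeq\frac34\eta^2I$.
\end{enumerate}
Condition on the graph and the design, and suppose that $D$ was not replaced. The published vector is then Gaussian, with covariance $\eta^2I$ and mean within $n^{-4}$ of $\Phi^\lin$. So, jointly with the graph and the design, it is within total variation distance $o(1)$ of $\Phi^\lin+\eta\xi$.

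Now run the network on $G$ with the published features. Let $\Pb$ be the law of this experiment, and let $\pi$ consist of all messages, including the transcript of the network. Since $Z^H$ has bounded second moment, it suffices to prove $\E[g_vZ^H]=o(1)$ under $\Pb$.

The discrete messages have $o(n^2)$ bits in total. By (F4), $z$ carries information $O(\lambda ns)$ about $(x,w)$, and the published features carry $O(n\log n)$ more. Hence
\begin{equation}\label{eq:infoB}
I(w;\pi\mid\omega)=o(n^2).
\end{equation}

\paragraph{Step 2: factorisation.}
Alice can compute the messages of $v$ and the helpers. The messages of $h\in H$ depend on $x_h$, on $w$ and on earlier messages. Bob can compute the messages of all other vertices. So the density of $\pi$, given $\omega$, $x$ and $w$, has the form
\[
p_A(\pi,x)\,p_B(\pi,w)\prod_{h\in H}\mathbf 1[x_h\in S_h].
\]
Here $S_h=S_h(\pi,w)$ is the set of values of $x_h$ for which $h$ would answer the earlier messages of $\pi$ exactly as it does in $\pi$.

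We take the density $p_A$ relative to uniform bits and a standard Gaussian $z$. Let $\Pb_0$ be the experiment in which Alice's messages are replaced by independent samples from this reference law. Then $d\Pb/d\Pb_0=p_A$, and
\begin{equation}\label{eq:infoA}
\KL(\Pb\|\Pb_0)=O(msb+\rho\log n+\lambda ns)=o(n).
\end{equation}

\paragraph{Step 3: the sets $S_h$ say little about the pairs $vh$.}
Let $\mu$ be the product law of $x_h$. Put
\[
\ell_h=-\log\mu(S_h),\qquad \beta_h=\bigl|\mu(A_{vh}=1\mid S_h)-p\bigr|.
\]
We show that
\begin{equation}\label{eq:bias}
\E\sum_{h\in H}\beta_h=o(n).
\end{equation}

Under $\Pb_0$, fix $\omega$, $w$, Alice's replacement messages and Bob's noise. Then $\pi$ is determined by the bits sent by $H$, so it takes at most $2^{bn}$ values. Each value that occurs has probability $\prod_h\mu(S_h)$. Therefore $\E_{\Pb_0}\exp(\sum_h\ell_h)\le2^{bn}$. By (F3) and~\eqref{eq:infoA}, $\E\sum_h\ell_h=O(bn)$ under $\Pb$. As $b=o(s)$, only $o(n)$ vertices $h$ have $\ell_h>\sqrt{bs}$ in expectation.

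For the other vertices, consider
\[
\Psi=\frac1n\sum_{h\in H}\beta_h^2\,\mathbf 1\bigl[\ell_h\le\sqrt{bs}\bigr]\le 1.
\]
This is a function of the graph, the design and the feature vector. Evaluate it first with the genuine features $\Phi+\eta\xi$, so that the design is independent of the run of the network. The set $S_h$ depends on the design only through the set $J_h\cup\{v\}$, in which $v$ is uniformly distributed. Since $\KL(\mu(\cdot\mid S_h)\|\mu)=\ell_h$, the squared biases of the $s+1$ coordinates sum to at most $\ell_h$, by (F2). So $\E\Psi\le\sqrt{bs}/s=o(1)$.

Replacing the features by $\Phi^\lin+\eta\xi$ changes the joint law by relative entropy $\E|\Delta+\Delta'|^2/(2\eta^2)=O(1)$. By (F3), $\Psi$ still tends to zero in probability. By Step~1 the same holds under $\Pb$. Cauchy--Schwarz now gives~\eqref{eq:bias}.

\paragraph{Step 4: lists.}
Let $d=\lceil\log n\rceil$. For each $h\in H$, draw $d-1$ independent samples from $\mu(\cdot\mid S_h)$, and insert the true $x_h$ at a uniform position $\sigma_h\in[d]$. This gives a list $x_h^1,\dots,x_h^d$. Let $\mathcal W$ consist of $\omega$, $\pi$ and the lists, but not the positions. Note that $\mathcal W$ determines $g_v$.

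Given $\omega$, the joint density of $w$, $\pi$, the lists and $\sigma$ is
\[
p_A\bigl(\pi,(x_h^{\sigma_h})_h\bigr)\cdot\Pb(w)\,p_B(\pi,w)\prod_{h\in H}\frac{\prod_{j=1}^d\mu(x_h^j)\,\mathbf 1[x_h^j\in S_h]}{d\,\mu(S_h)^{d-1}}.
\]
Only the first factor depends on $\sigma$, and it does not depend on $w$. Thus \emph{$\sigma$ and $w$ are independent given $\mathcal W$}. So are $\alpha$ and $w$, because $\alpha$ is a function of $\sigma$ and $\mathcal W$.

If the lists are drawn in the same way under $\Pb_0$, the first factor disappears, and $\sigma$ is uniform given $\mathcal W$. By~\eqref{eq:infoA} and the chain rule, the law of $\sigma$ given $\mathcal W$ under $\Pb$ has expected relative entropy $o(n)$ from uniform. By (F2) we can couple $\sigma$, given $\mathcal W$, with a uniform $\tilde\sigma$ that differs in $o(n)$ positions in expectation.

Given $\mathcal W$, the values of the pairs $vh$ selected by $\tilde\sigma$ are independent. The pair $vh$ is an edge with probability $\hat p_h$, the fraction of the list of $h$ in which it is an edge. Since $d-1$ list members are independent samples from $\mu(\cdot\mid S_h)$,
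\[
\E\sum_h|\hat p_h-p|\le\E\sum_h\beta_h+O(n/\sqrt d)=o(n).
\]
After changing $o(n)$ further values in expectation, the pairs $vh$ are therefore independent edges of probability exactly $p$, given $\mathcal W$. Form $\tilde\alpha$ from these values in the same way as $\alpha$. Each changed value affects at most $n$ bounded entries.

The lists have $O(dns)=o(n^2)$ bits, so~\eqref{eq:infoB} gives $I(w;\mathcal W\mid\omega)=o(n^2)$. By (F2) we can couple $w$, given $\mathcal W$, with a vector $\tilde w$ that has the original product law and differs in $o(n^2)$ entries in expectation. In summary,
\begin{equation}\label{eq:close}
\E|\alpha-\tilde\alpha|^2=o(n^2),\qquad \E|w-\tilde w|^2=o(n^2).
\end{equation}
We take the two couplings independently. Given $\mathcal W$, the pairs $(\alpha,\tilde\alpha)$ and $(w,\tilde w)$ are then independent, and $\tilde\alpha$ and $\tilde w$ are centred with identity covariance.

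\paragraph{Step 5: the count is close to one of conditional mean zero.}
Write $K=K_0+K_1$, where $K_1$ carries the singular values larger than $T/n$, for a constant $T$. By~\eqref{eq:K},
\[
\E(\alpha^\top K_1w)^2=\E\fro{K_1}^2=O(T^{-2}).
\]
Put $X=\alpha^\top K_0w$ and $\tilde X=\tilde\alpha^\top K_0\tilde w$. Both have second moment $\E\fro{K_0}^2$. Define
\[
E_1=\E[(\alpha-\tilde\alpha)\tilde\alpha^\top\mid\mathcal W],\qquad E_2=\E[(w-\tilde w)\tilde w^\top\mid\mathcal W].
\]
Given $\mathcal W$, the entries of $\tilde\alpha$ are orthonormal random variables, and so are those of $\tilde w$. Bessel's inequality and~\eqref{eq:close} thus give $\E\fro{E_i}^2=o(n^2)$. By conditional independence,
\[
\E[X\tilde X\mid\mathcal W]=\tr\bigl((I+E_1)^\top K_0(I+E_2)K_0^\top\bigr).
\]
Since $\op{K_0}\le T/n$, this differs from $\fro{K_0}^2$ by at most
\[
\frac Tn\fro{K_0}\bigl(\fro{E_1}+\fro{E_2}\bigr)+\frac{T^2}{n^2}\fro{E_1}\fro{E_2}.
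\]
By Cauchy--Schwarz this bound has expectation $o(1)$. Hence $\E(X-\tilde X)^2=o(1)$.

Finally, $\E[g_v\tilde X]=0$, because $\mathcal W$ determines $g_v$ and $\E[\tilde X\mid\mathcal W]=0$. So $|\E[g_vZ^H]|\le O(1/T)+o(1)$ for every $T$, and the lemma follows. \qed

\section{Proofs of Section~\ref{sec:select}}

\subsection{Proof of Corollary~\ref{cor:risk}}
Write $y=y_0+y_1$, where $y_0$ collects the $\F$-pattern trees. By orthogonality, $\langle y_0,y_1\rangle=0$ and $\|y_1\|^2\to\risk_\F(y)$. For the lower bound we may assume $\|f\|\le2\|y\|$, as otherwise $\|f-y\|\ge\|y\|\ge\|y_1\|$. Theorem~\ref{thm:predict}(b) then gives
\[
\|f-y\|^2=\|f-y_0\|^2-2\langle f,y_1\rangle+\|y_1\|^2\ge\risk_\F(y)-o(1).
\]
For the upper bound, approximate $y_0$ by Theorem~\ref{thm:predict}(a). \qed

\subsection{Proof of Corollary~\ref{cor:sign}}
Let $P_j$ be the join of $j$ copies of $P$. By Lemma~\ref{lem:calc}(i),
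\[
Z_{P_{j+1}}=Z_PZ_{P_j}-j\,\aut(P)\,Z_{P_{j-1}}+o(1).
\]
This is the recurrence of the monic Hermite polynomials $H_j$ for the Gaussian law of variance $\aut(P)$. Hence $Z_{P_j}=H_j(Z_P)+o(1)$ in $L^2$.

For $j\ge1$, the pattern $P_j$ has the cyclic branch $P\notin\F$. So $\langle 1\pm f,H_j(Z_P)\rangle\to0$ by Theorem~\ref{thm:predict}(b). Let $v$ be uniform, and pass to a subsequence along which $\E f(v)$ converges. The laws of $Z_P(v)$, restricted to the events $f(v)=1$ and $f(v)=-1$, then have moments converging to those of multiples of this Gaussian law. By the method of moments they converge weakly. The limits are symmetric and have no atom at zero, so the accuracy tends to $1/2$. \qed

\end{document}
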